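# Optimal Competitive Ratios for Domain Adaptation with a Surrogate Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an adaptation algorithm can reproduce the hypothesis it would have learned from target labels, when those labels are only known to come from the surrogate set of generalized discrepancy minimization (GDM). We compare the worst-case error at each test point with the least possible at that point, and find the optimal ratio for all convex regression losses. For a quadratic target loss, the optimal ratio is an explicit function of the source loss and is attained by two regularized regressions. It is below 2 exactly when the derivative of the source loss is quasisymmetric, and equals 4/3 for the squared loss, whereas the ratio of GDM is 2. For every other target loss, the optimal ratio is 2 and that of GDM is infinite.

## 1. Introduction

In *domain adaptation*, a learner receives labeled data from a source domain and is evaluated on a target domain from which it has seen only unlabeled points. Much of the theory of this problem rests on the discrepancy between the two distributions (Ben-David et al., 2006; Mansour et al., 2009). That theory suggests reweighting the source sample so as to minimize the discrepancy (Cortes and Mohri, 2014).

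Cortes, Mohri and Muñoz Medina (2014), henceforth CMM, set a more direct goal: to approach the *ideal hypothesis*, the one that would be learned if the target sample were labeled. They use the source data to form a convex *surrogate set* $H''$ of plausible labeling functions. Their GDM algorithm then charges each hypothesis the average of its largest and smallest target loss over $H''$.

The guarantees for GDM are upper bounds, and they are compared with other upper bounds. This leaves open how much of the information in $H''$ the algorithm uses. At each test point, the possible ideal predictions span an interval, and no prediction can guarantee an error below half its length. *Within what factor can a single hypothesis meet this benchmark at all test points, and what factor does GDM achieve?*

We answer both questions exactly. For one source sample, the answers are as follows.

| Target loss | Source loss | Optimal ratio | Ratio of GDM |
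|---|---|---|---|
| squared | squared | $4/3$ | $2$ |
| squared | $L_4$ | $\approx1.492$ | $2$ |
| squared | $L_p$, $1<p<\infty$ | less than $2$ | $2$ |
| squared | $L_1$, Huber, $\epsilon$-insensitive | $2$ | $2$ |
| squared | any | $2/(1+\tau^*)$, see Definition 3 | $2$ |
| not quadratic | any | $2$ | $\infty$ |

CMM use the same loss in both domains. In that setting, the squared loss is thus the only one for which the factor 2 can be improved, and the only one for which GDM has a finite ratio. We also obtain a result in favor of their design. On the ellipsoids used in their semi-definite program, GDM has ratio exactly $1+1/\sqrt2$, and every other weighting of the largest and smallest loss does worse.

Section 2 defines the scenario, and Section 3 reviews earlier work and derives our algorithm. Section 4 proves its guarantees and the matching lower bounds. Section 5 analyzes GDM.

## 2. Learning scenario

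A *loss* is a convex function $\phi\colon\mathbb R\to[0,\infty)$ of the residual, with $\phi(0)=0$ and $\phi(t)\to\infty$ as $|t|\to\infty$. It is *quadratic* if it is a multiple of $t^2$. The multiple can be absorbed in the parameters below, so we take it to be one.

Let $\mathbb H$ be the reproducing kernel Hilbert space of a kernel $K$ on $\mathcal X$, and let $H=\{h\in\mathbb H:\|h\|_K\le\Lambda\}$. The learner has $k\ge1$ labeled samples. Sample $j$ comes with a probability vector $\mathsf q_j$, a loss $\phi_j$ and a radius $r_j$. The surrogate set, assumed non-empty, is
$$
H''=\{f\in H:\ \mathcal R_j(f)\le r_j,\ j=1,\dots,k\},\qquad 
\mathcal R_j(f)=\sum_i \mathsf q_{ji}\,\phi_j\big(f(x_{ji})-y_{ji}\big).
$$
The sets analyzed by CMM correspond to $k=1$ and an $L_p$ loss.

The learner also has target points $x'_1,\dots,x'_n$, a target loss $\psi$ and a parameter $\lambda>0$. The ideal hypothesis for a labeling function $f$ is
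$$
h_f=\operatorname*{argmin}_{h\in\mathbb H}\ \lambda\|h\|_K^2+\mathcal L_{\widehat P}(h,f),\qquad 
\mathcal L_{\widehat P}(h,f)=\frac1n\sum_{i=1}^n\psi\big(h(x'_i)-f(x'_i)\big). \tag{1}
$$
For a continuous seminorm $\nu$ on $\mathbb H$, define
$$
\mathrm{err}_\nu(h)=\sup_{f\in H''}\nu(h-h_f),\qquad 
\mathrm{opt}_\nu=\inf_{h\in\mathbb H}\mathrm{err}_\nu(h),\qquad 
\mathrm{diam}_\nu=\sup_{f,f'\in H''}\nu(h_f-h_{f'}).
$$
The triangle inequality gives
$$
\mathrm{diam}_\nu\le2\,\mathrm{opt}_\nu. \tag{2}
$$
We use the subscript $x$ for the seminorm $h\mapsto|h(x)|$, for which (2) is an equality.

**Definition 1 (competitive ratio).** A hypothesis $h\in\mathbb H$ is *$\rho$-competitive* if $\mathrm{err}_x(h)\le\rho\,\mathrm{opt}_x$ for all $x\in\mathcal X$. For fixed losses, the *ratio* of an algorithm is the infimum of the $\rho$ for which its output is $\rho$-competitive for all kernels, samples, weights and parameters. The *optimal ratio* is the infimum over all algorithms.

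Algorithms may use all the data and unlimited computation. Like GDM, they must return an element of $\mathbb H$. This matters, since the function formed by the midpoints of the intervals need not belong to $\mathbb H$.

Our upper bounds hold for all continuous seminorms at once. These include $\|\cdot\|_K$ and, for a bounded kernel, the $L_2$ norm of any test distribution. Our lower bounds use the linear kernel on $\mathbb R^d$.

## 3. Algorithm

We first review related results, then reduce the problem to a symmetry property of $H''$, and finally give a convex program whose solution has that property.

### 3.1 Previous work

For $\alpha\in[0,1]$, let $\mathrm{GDM}_\alpha$ return the minimizer over $\mathbb H$ of
$$
G_\alpha(h)=\lambda\|h\|_K^2+\alpha\max_{f\in H''}\mathcal L_{\widehat P}(h,f)+(1-\alpha)\min_{f\in H''}\mathcal L_{\widehat P}(h,f). \tag{3}
$$
This is a regularized form of the Hurwicz criterion of decision theory, and GDM is the case $\alpha=1/2$. CMM observe that all three terms are convex. For a target labeling function $f_P$ and a loss that is $\mu$-admissible (Lipschitz with constant $\mu$ in the prediction), their bound reads
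$$
\lambda\|h_{\mathrm{GDM}}-h_{f_P}\|_K^2\le\Delta+\mu\, d_\infty. \tag{4}
$$
Here $d_\infty=\min_{f\in H''}\max_i|f(x'_i)-f_P(x'_i)|$, and
$$
\Delta=\tfrac12\sup_{h\in H}\ \sup_{f,f'\in H''}\big[\mathcal L_{\widehat P}(h,f)-\mathcal L_{\widehat P}(h,f')\big]
$$
is the generalized discrepancy of their reweighting.

Our benchmark is the local worst-case error of optimal recovery. By (2), every $h_f$ with $f\in H''$ is 2-competitive. This is the classical guarantee for interpolatory algorithms (Traub et al., 1988).

For quadratic constraints, more is known. Lahr et al. (2025) compute the exact range of $f(x)$ by ridge regressions whose parameters depend on $x$. For a fixed Hilbert norm, a ridge solution is locally optimal over the complex field (Beck and Eldar, 2007), and over the reals for orthonormal observations (Foucart and Liao, 2021). In general, over the reals, the relaxed Chebyshev center of Beck and Eldar does not improve on the factor 2. On $\{f\in\mathbb R:f^2\le1,\ (f-1)^2\le r^2\}=[1-r,1]$, it maximizes the smaller of the two slacks and returns $1-r^2/2$, which has ratio $2-r$.

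Our algorithm uses a weighted analytic center, a notion that Sonnevend (1989) applied to estimation. An intersection of quadratic constraints lies between two concentric ellipsoids about this center (Sonnevend and Stoer, 1990). A recent preprint (arXiv:2612.34341) sharpens the ratio of their radii to the number of constraints, which implies our Proposition 4 when all source losses are quadratic. That route is closed for $L_p$ losses, because the $\ell_p^d$ ball is at Banach–Mazur distance $d^{|1/2-1/p|}$ from the Euclidean ball. For non-quadratic source losses, we know of no earlier ratio below 2 that is independent of the dimension and the sample size.

### 3.2 Main idea

Suppose that $\psi$ is quadratic, and let $Eh=n^{-1/2}(h(x'_1),\dots,h(x'_n))$. Then $h_f=Af$ for $f\in\mathbb H$, where $A=(\lambda I+E^*E)^{-1}E^*E$ is linear. For $\tau\ge0$, call $c$ a *$\tau$-center* of $H''$ if
$$
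c-\tau(f-c)\in H''\quad\text{for all }f\in H''.
$$
By convexity, such a point lies in $H''$. The largest feasible $\tau$ is Minkowski's measure of symmetry (see Belloni and Freund, 2008), and the following lemma restates a standard property of that measure.

**Lemma 2.** *Let $\psi$ be quadratic. If $c$ is a $\tau$-center, then $\mathrm{err}_\nu(h_c)\le\mathrm{diam}_\nu/(1+\tau)$ for every $\nu$. Conversely, if the kernel is linear and the target points span $\mathbb R^d$, then every $2/(1+\tau)$-competitive hypothesis equals $h_c$ for some $\tau$-center $c$.*

*Proof.* For $f\in H''$ and $f'=c-\tau(f-c)$, we have $h_f-h_{f'}=(1+\tau)(h_f-h_c)$. This proves the first claim.

For the second, $A$ is invertible, so the hypothesis can be written $Ac$. Let $\ell$ be the support function of the compact convex set $A(H''-c)$. Then $\mathrm{err}_x(Ac)\ge\ell(-x)$ and $2\,\mathrm{opt}_x=\ell(x)+\ell(-x)$. Competitiveness therefore gives $\tau\ell(-x)\le\ell(x)$ for all $x$. This means that $-\tau A(H''-c)\subseteq A(H''-c)$. ∎

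It remains to relate the symmetry of $H''$ to the losses. For $u\in\mathbb R$ and $\xi\in\partial\phi(u)$, let
$$
D_{u,\xi}(t)=\phi(u+t)-\phi(u)-\xi t
$$
be the Bregman remainder. It is convex, non-negative and zero at $t=0$.

**Definition 3 (symmetry constant).** Let $\theta_\phi(\tau)$ be the least $\theta\ge0$ such that
$$
D_{u,\xi}(-\tau t)\le\theta\,D_{u,\xi}(t)\quad\text{for all }u,t\in\mathbb R\text{ and }\xi\in\partial\phi(u), \tag{5}
$$
or $\infty$ if there is none. The *symmetry constant* of $\phi_1,\dots,\phi_k$ is
$$
\tau^*=\max\Big\{\tau\ge0:\ k\tau+\tau^2+\sum_{j=1}^k\theta_{\phi_j}(\tau)\le1\Big\}. \tag{6}
$$

The maximum exists because $\theta_\phi$ is non-decreasing, left-continuous and zero at zero. For the squared loss, $\theta_\phi(\tau)=\tau^2$, so $k$ squared losses give $\tau^*=1/(k+1)$.

Inequality (5) is preserved when summed over a sample, which is why the dimension and the sample size will not appear. The near-evenness of the $L_p$ remainder was used for a different purpose by Adil et al. (2019).

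### 3.3 Formulation of the optimization problem

Our algorithm selects $c\in H''$ from the labeled data alone, labels the target points with $c$, and returns $h_c$. If $\tau^*=0$, any $c\in H''$ may be selected.

Otherwise, write $\tau=\tau^*$, $\theta_0=\tau^2$ and $\theta_j=\theta_{\phi_j}(\tau)$. By (6), there are weights $w_0,\dots,w_k$ summing to one with
$$
(1+\tau)w_j\ge\tau+\theta_j. \tag{7}
$$
Define the slacks $s_0(h)=\Lambda^2-\|h\|_K^2$ and $s_j(h)=r_j-\mathcal R_j(h)$, and let
$$
c=\operatorname*{argmax}_{h:\ s_0(h),\dots,s_k(h)>0}\ \sum_{j=0}^k w_j\log s_j(h). \tag{8}
$$
The objective is strictly concave. Projecting onto the span of the $K(x_{ji},\cdot)$ decreases no slack, so the problem is finite-dimensional and has a unique solution when it is feasible. If it is infeasible, we add $\eta>0$ to every slack and let $c$ be a limit point of the solutions as $\eta\to0$.

**Proposition 4.** *The point $c$ is a $\tau^*$-center of $H''$.*

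*Proof.* We may assume $\tau>0$. We may also assume that (8) is feasible, since the inequalities proved below pass to the limit.

Each $\phi_j$ is differentiable. Indeed, at a kink $u$, with $\xi$ the right derivative and $t\downarrow0$, the right-hand side of (5) would be $o(t)$ and the left-hand side would not.

Define $B_j(v)=s_j(c)+\langle\nabla s_j(c),v\rangle-s_j(c+v)\ge0$. We have $B_j(-\tau v)\le\theta_jB_j(v)$. For $j=0$ this holds because $B_0(v)=\|v\|_K^2$, and for $j\ge1$ it follows by summing (5).

Fix $f\in H''$, and put $v=f-c$ and $a_j=s_j(c)+\langle\nabla s_j(c),v\rangle$. Since $s_j(f)\ge0$, we have $a_j\ge B_j(v)\ge0$. The first-order condition for (8) gives $\sum_jw_ja_j/s_j(c)=1$, and so $a_j\le s_j(c)/w_j$. Therefore, by (7),
$$
s_j(c-\tau v)=(1+\tau)s_j(c)-\tau a_j-B_j(-\tau v)\ge(1+\tau)s_j(c)-(\tau+\theta_j)a_j\ge0
$$
for every $j$. ∎

For $k=1$, we may take $(w_0,w_1)=(\tau,1-\tau)$. The solution of (8) then minimizes $\lambda'\|h\|_K^2+\mathcal R_1(h)$, where
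$$
(1-\tau)\,\lambda'\,\big(\Lambda^2-\|c\|_K^2\big)=\tau\,\big(r_1-\mathcal R_1(c)\big).
$$
Along the regularization path, $s_0$ is non-decreasing and $s_1$ is non-increasing in $\lambda'$. The difference of the two sides thus changes sign exactly once, and $\lambda'$ can be found by bisection. For the squared loss, the algorithm needs only a kernel ridge regression solver.

## 4. Learning guarantees

We now bound the ratio of our algorithm and show that, for every choice of losses, no algorithm has a smaller one.

### 4.1 Upper bounds and comparisons

**Theorem 5.** *For every continuous seminorm $\nu$, we have $\mathrm{err}_\nu(h_c)\le\rho^*\,\mathrm{opt}_\nu$, where*
$$
\rho^*=\begin{cases}2/(1+\tau^*)&\text{if $\psi$ is quadratic},\\ 2&\text{otherwise.}\end{cases}
$$

*Proof.* The first case follows from Lemma 2, Proposition 4 and (2). The second follows from $c\in H''$ and (2). ∎

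The same $c$ serves for every target sample and every $\lambda$. Replacing $A$ by the identity shows that $c$ also recovers $f$ itself within a factor $2/(1+\tau^*)$ of the locally optimal error, in every seminorm.

Although our algorithm does not use the generalized discrepancy, it satisfies a bound of the form (4).

**Corollary 6.** *Let $k=1$ and let both losses be quadratic. Then, for every $f_P$,*
$$
\lambda\|h_c-h_{f_P}\|_K^2\le\Delta+\tfrac94d_\infty^2.
$$

*Proof.* Let $f,f'\in H''$. Since $\|A\|\le1$, both $h_f$ and $h_{f'}$ lie in $H$. Adding the strong convexity inequalities for the two objectives (1) gives
$$
2\lambda\|h_f-h_{f'}\|_K^2\le\mathcal L_{\widehat P}(h_{f'},f)-\mathcal L_{\widehat P}(h_{f'},f')+\mathcal L_{\widehat P}(h_f,f')-\mathcal L_{\widehat P}(h_f,f)\le4\Delta.
$$
Lemma 2 with $\tau=1/2$ then gives $\lambda\|h_c-h_f\|_K^2\le\frac89\Delta$.

For any labeling function $g$, the optimality of $h_g$ gives $\lambda\|h_g\|_K^2=\langle Eh_g,Eg\rangle-|Eh_g|^2\le|Eg|^2/4$. Choose $f$ attaining $d_\infty$ and take $g=f-f_P$. By linearity, $\lambda\|h_f-h_{f_P}\|_K^2\le d_\infty^2/4$. The result follows from $(a+b)^2\le\frac98a^2+9b^2$. ∎

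### 4.2 Lower bounds

**Theorem 7.** *Let $\psi$ be quadratic and let $\sigma>\tau^*$. There is an instance on which no hypothesis is $2/(1+\sigma)$-competitive.*

*Proof.* By Lemma 2, it suffices to construct a surrogate set in $\mathbb R^d$ with no $\sigma$-center. We make the $k+1$ constraints share one unit of slack, and show that a $\sigma$-center would need more than one unit.

*Choice of remainders.* The number $\theta_\phi(\sigma)$ is the supremum of $D_{u,\xi}(-\sigma t)/b$ over all $u,\xi,t$ and $b>D_{u,\xi}(t)$. Since $\sigma>\tau^*$, we can choose $\eta>0$ and, for each $j$, a number $t_j$ and a scaled remainder $d_j=D_{u_j,\xi_j}/b_j$ of $\phi_j$ such that
$$
d_j(t_j)\le1,\qquad k\sigma+\sigma^2+\sum_{j=1}^kd_j(-\sigma t_j)>1+(2k+1)\eta. \tag{9}
$$
Choose also a point $u'_j$ at which $\phi_j$ has a derivative $\xi'_j\ne0$.

*The set.* Use coordinates $(\omega,z,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^{k\times N}$, and write $z_0=1-\sum_{j\ge1}z_j$. For a positive integer $M$, put
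$$
\ell_j=-b_jz_j-\xi_j\sum_iv_{ji},\qquad 
\gamma_j=\frac M{b_j}\,D_{u'_j,\xi'_j}\Big(\frac{\ell_j}{M\xi'_j}\Big)\ge0,
$$
where the remainder is that of $\phi_j$. By differentiability, $\gamma_j\to0$ as $M\to\infty$ with $\ell_j$ fixed. For $\epsilon>0$, let $S$ be defined by
$$
\omega^2+\epsilon\big(|z|^2+|v|^2\big)\le z_0+\eta, \tag{10}
$$
$$
\sum_{i=1}^Nd_j(v_{ji})+\gamma_j\le z_j+\eta\qquad(j=1,\dots,k). \tag{11}
$$
Constraint (10) defines a non-degenerate ellipsoid, which an affine change of coordinates turns into the unit ball. Constraint (11) is equivalent to
$$
\sum_{i=1}^N\phi_j(u_j+v_{ji})+M\phi_j\Big(u'_j+\frac{\ell_j}{M\xi'_j}\Big)\le N\phi_j(u_j)+M\phi_j(u'_j)+b_j\eta .
$$
Each argument on the left is an affine function, and hence the residual at a labeled point. So (11) is a constraint on a uniformly weighted sample of size $N+M$, and $S$ is an affine image of a surrogate set. Invertible affine maps preserve $\sigma$-centers.

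Let $f_\pm$ be the points with $\omega=\pm1$, $z=0$ and $v=0$. They lie in $S$. Let $f_{ji}$ be the point with $z_j=1$, $v_{ji}=t_j$ and all other coordinates zero. Fix $\epsilon$ small and $M$ large, independently of $N$, so that every $f_{ji}$ lies in $S$.

*No center exists.* Suppose that $c=(\omega,z,v)$ is a $\sigma$-center, so that $(1+\sigma)c-\sigma f\in S$ for all $f\in S$. Take $f=f_\pm$, with the sign opposite to that of $\omega$. Then (10) gives
$$
\sigma^2\le(1+\sigma)z_0-\sigma+\eta. \tag{12}
$$
Since $c\in S$, (11) gives $z_j\ge-\eta$, and then (10) gives $\epsilon|v|^2\le1+(k+1)\eta$. For each $j$, some $i$ therefore has $v_{ji}^2\le(1+(k+1)\eta)/(\epsilon N)$. If $N$ is large enough, the continuity of $d_j$ implies $d_j((1+\sigma)v_{ji}-\sigma t_j)\ge d_j(-\sigma t_j)-\eta$. Taking $f=f_{ji}$ in (11) now gives
$$
d_j(-\sigma t_j)\le(1+\sigma)z_j-\sigma+2\eta. \tag{13}
$$
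Add (12) and the $k$ inequalities (13). Since $\sum_{j=0}^kz_j=1$, we obtain
$$
\sigma^2+\sum_jd_j(-\sigma t_j)\le1-k\sigma+(2k+1)\eta,
$$
which contradicts (9). ∎

For other target losses, we need two preliminaries. First, one source constraint can *pin* any set of coordinates. Let $u$ be the largest zero of $\phi_1$. The points $\pm e_i$ with labels $\pm a-u$ have residuals $u\pm(f_i-a)$, so the radius $r_1=0$ forces $f_i=a$. With the other radii large, $H''$ is then a centered Euclidean ball in the remaining coordinates, whose radius we can set through $\Lambda$.

Second, write $\psi_b(t)=\frac12[\psi(t+b)+\psi(t-b)]$. This is even and convex in $b$, and hence non-decreasing in $|b|$. For a convex function $\chi$, let $P_a(\chi)$ be the minimizer of $s\mapsto s^2+\chi(s-a)$.

**Lemma 8.** *If $\psi$ is not quadratic, there are $a\in\mathbb R$ and $b>0$ such that $P_a(\alpha\psi_b+(1-\alpha)\psi)\ne P_a(\psi)$ for all $\alpha\in(0,1]$.*

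*Proof.* Suppose that $\psi_b-\psi$ is constant for every $b$. Then the same holds for each mollification $\tilde\psi$, so $\tilde\psi''=\lim_{b\to0}2(\tilde\psi_b-\tilde\psi)/b^2$ is constant. Thus $\psi$ is a limit of polynomials of degree at most two, and so is quadratic.

Some $\psi_b-\psi$ is therefore non-constant. As it is locally Lipschitz, there is a point $t$ where $\psi$ and $\psi_b$ are differentiable with different derivatives. Let $s=-\psi'(t)/2$ and $a=s-t$. Then $s$ satisfies the first-order condition for $\psi$, but not for the mixture. ∎

**Theorem 9.** *If $\psi$ is not quadratic, then for any source losses and any $\rho<2$, there is an instance on which no hypothesis is $\rho$-competitive.*

*Proof.* Take $a,b$ from Lemma 8 and let $g(t)=P_a(\psi_t)$. This function is continuous and even, and $g(b)\ne g(0)$. Let $b_0$ minimize $g$ on $[-b,b]$ if $g(0)<g(b)$, and maximize it otherwise. Put $\beta=b-|b_0|>0$. Then $J=g([b_0-\beta,b_0+\beta])$ is an interval of positive length with $g(b_0)$ as an endpoint.

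Work in $\mathbb R^{2N+1}$ with orthonormal basis $e_0,e_1,\dots,e_N,e'_1,\dots,e'_N$. Let $\lambda=1/N$, and take the $2N$ target points $e_i\pm\epsilon(e_0+e'_i)$. By pinning, let $H''$ consist of the vectors
$$
f_v=a\sum_{i=1}^Ne_i+\epsilon^{-1}\Big(b_0e_0+\sum_{i=1}^Nv_ie'_i\Big),\qquad|v|\le\beta.
$$
Multiplied by $N$, the objective (1) for $f_v$ is
$$
|h|^2+\sum_{i=1}^N\psi_{\,b_0+v_i-\epsilon h(e_0+e'_i)}\big(h(e_i)-a\big).
$$
It is uniformly strongly convex in $h$ and jointly continuous in $(h,v,\epsilon)$, including at $\epsilon=0$. Its minimizer is thus continuous in $(v,\epsilon)$. Hence $h_{f_v}(e_i)\to g(b_0+v_i)$ as $\epsilon\to0$, uniformly in $v$ and $i$.

Fix $\eta>0$. Choose $N$ so large that $|\mathbb E\,g(b_0+V)-g(b_0)|\le\eta$ for every random variable $V\in[-\beta,\beta]$ with $\mathbb EV^2\le\beta^2/N$. Then choose $\epsilon$ so that the convergence above holds within $\eta$.

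Let $h$ be any hypothesis. If $h$ lies outside the convex hull of the ideal hypotheses, which is compact, a separating vector $x$ has $\mathrm{err}_x(h)>2\,\mathrm{opt}_x$. Otherwise, $h=\mathbb E\,h_{f_v}$ for a random $v$. Some $i$ has $\mathbb Ev_i^2\le\beta^2/N$, and so $|h(e_i)-g(b_0)|\le2\eta$. It follows that
$$
\mathrm{err}_{e_i}(h)\ge|J|-3\eta,\qquad\mathrm{opt}_{e_i}\le|J|/2+\eta.
$$
Taking $\eta$ small completes the proof. ∎

Theorems 5, 7 and 9 together show that **the optimal ratio equals $\rho^*$ for every choice of losses**.

### 4.3 Dependence on the source loss

The derivative $\phi'$ is *quasisymmetric* (Beurling and Ahlfors, 1956) if it exists everywhere and, for some $\kappa$,
$$
|\phi'(u-t)-\phi'(u)|\le\kappa\,|\phi'(u+t)-\phi'(u)|\quad\text{for all }u,t\in\mathbb R. \tag{14}
$$
Equivalently, $\phi''$ is a doubling measure. Its connection with the near-evenness of Bregman remainders is known from the theory of the Monge–Ampère equation (see Forzani and Maldonado, 2002). We include the short argument that we need.

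**Theorem 10.** *Let $\psi$ be quadratic.*

1. *The optimal ratio is less than 2 if and only if every $\phi'_j$ is quasisymmetric.*
2. *The optimal ratio is at least $2(k+1)/(k+2)$, with equality if and only if every $\phi_j$ is quadratic.*

*Proof.* Let $\phi$ be one of the source losses and let $D$ be any of its remainders.

(1) Integrating (14) gives $D(-t)\le\kappa D(t)$. By convexity, $\theta_\phi(\tau)\le\kappa\tau$ for $\tau\le1$. If this holds for every source loss, then $\tau^*>0$.

Conversely, suppose that $\tau=\tau^*>0$. Then $\theta_\phi(\tau)\le1$, and $\phi$ is differentiable by the proof of Proposition 4. Let $m(I)$ be the increment of $\phi'$ over an interval $I$. If $I$ joins $u$ to $u+t$ and $I'$ joins $u$ to $u-\tau t/2$, then the monotonicity of $\phi'$ gives
$$
\tfrac12\tau|t|\,m(I')\le D(-\tau t)\le D(t)\le|t|\,m(I).
$$
Thus, lengthening an interval at either end by a factor $1+\tau/2$ multiplies $m$ by at most $1+2/\tau$. After $l$ such steps, where $(1+\tau/2)^l\ge2$, the adjacent interval of equal length is covered. So (14) holds with $\kappa=(1+2/\tau)^l$.

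(2) We may assume $\tau=\tau^*>0$. Inequality (5) is linear in $\phi$ and translation-invariant, so it passes to each mollification $\tilde\phi$. Letting $t\to0$ at a point where $\tilde\phi''>0$ gives $\theta_\phi(\tau)\ge\tau^2$. By (6), $k\tau+(k+1)\tau^2\le1$, that is, $\tau\le1/(k+1)$.

Equality forces $\theta_\phi(\tau)=\tau^2$. Taylor expansion of (5) then gives
$$
-\tfrac16(\tau^2+\tau^3)\,\tilde\phi'''(u)\,t^3+O(t^4)\le0
$$
for both signs of $t$. Hence $\tilde\phi'''=0$ for every mollification, and $\phi$ is quadratic. The converse was noted after Definition 3. ∎

A loss that is affine on an interval violates (14) at an endpoint of a maximal such interval. The $L_1$, Huber and $\epsilon$-insensitive losses therefore have optimal ratio 2. The remaining $L_p$ losses are covered by the next result, proved in Appendix A.

**Proposition 11.** *Let $\rho_p$ be the optimal ratio for a quadratic target loss and one $L_p$ source loss. Then $\rho_p<2$ for $1<p<\infty$. Moreover, $\rho_2=4/3$ and $\rho_4=2/(1+\tau)\approx1.492$, where $\tau$ is the root in $(0,1/2)$ of $4\tau^4-\tau^3+3\tau^2-4\tau+1$. With $\bar p=\max\{p,p/(p-1)\}$,*
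$$
2-\rho_p\sim\frac{\log\bar p}{\bar p}\qquad\text{as }p\to1\text{ or }p\to\infty.
$$

### 4.4 Scenario of additional labeled data

CMM also consider a small labeled sample from the target domain. If it is pooled with the source sample, then $k=1$ and the optimal ratio for squared losses remains $4/3$. If it is given its own radius, then $k=2$ and the optimal ratio is $3/2$, measured against the benchmark of the new surrogate set. Neither constant depends on the sample sizes.

## 5. Competitive ratio of GDM

We treat the quadratic target loss first, then the other losses, and finally the ellipsoids used in the semi-definite program of CMM.

### 5.1 Quadratic target loss

**Theorem 12.** *Let $\psi$ be quadratic and let $\alpha\in[0,1]$. For any non-empty closed bounded convex set $H''$, $\mathrm{GDM}_\alpha$ returns $h_f$ for some $f\in H''$. For any source losses, its ratio is exactly 2.*

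*Proof.* The set $Z=EH''$ is compact and convex. Let $\pi(z)$ be the point of $Z$ nearest to $z$, and let $F(z)$ be the convex hull of the points of $Z$ farthest from $z$. The gradient of $\min_{z'\in Z}|z-z'|^2$ is $2(z-\pi(z))$. By Danskin's theorem, the subdifferential of $\max_{z'\in Z}|z-z'|^2$ is $2(z-F(z))$. Thus $h$ minimizes (3) if and only if
$$
\lambda h+E^*(Eh-\zeta)=0\quad\text{for some }\zeta\in\alpha F(Eh)+(1-\alpha)\pi(Eh). \tag{15}
$$
By convexity, $\zeta=Ef$ for some $f\in H''$, and (15) says that $h=h_f$. By (2), the ratio is at most 2.

For the lower bound, let $H''=\{f\in\mathbb R^2:|f|\le1,\ f_1\ge0\}$. To obtain this set, choose $r_1$ so that $\{\phi_1\le r_1\}=[u_-,u_+]$ has length at least one, use the single source point $e_1$ with label $-u_-$, and make the other radii large.

With target points $e_1,e_2$, we have $\mathcal L_{\widehat P}(h,f)=\frac12|h-f|^2$. Since $0,\pm e_2\in H''$, each term of (3) is minimized at $h=0$, which is therefore the output. The ideal predictions at $e_1$ fill $[0,1/(1+2\lambda)]$, so the ratio at that point is 2. ∎

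This example has one source point, so no choice of source weights can help. Appendix B shows that the ratio of GDM is also 2 when the error is measured only in $\|\cdot\|_K$, as in (4).

### 5.2 Other target losses

**Theorem 13.** *Let $\psi$ be non-quadratic, with any source losses. Then $\mathrm{GDM}_0$ has ratio 2. For every $\alpha>0$, the ratio of $\mathrm{GDM}_\alpha$ is infinite, both pointwise and in $\|\cdot\|_K$.*

*Proof.* If $h$ minimizes $G_0$ and $f$ attains the inner minimum at $h$, then $h=h_f$. The first claim follows from (2) and Theorem 9.

For the second, take $a,b$ from Lemma 8. Put $s=P_a(\psi)$ and $s'=P_a(\alpha\psi_b+(1-\alpha)\psi)$, so that $s'\ne s$. In $\mathbb R^2$, take $\lambda=1$, target points $(1,\pm T)$ and, by pinning, $H''=\{a\}\times[-b/T,b/T]$. Then
$$
\mathcal L_{\widehat P}(h,f)=\psi_{T(h_2-f_2)}(h_1-a).
$$
Let $V=s^2+\psi(s-a)$. For $f\in H''$, the objective (1) is at least
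$$
|h|^2+\psi(h_1-a)\ge V+|h-(s,0)|^2,
$$
and its value at $(s,f_2)$ is at most $V+b^2/T^2$. So every ideal hypothesis is within $b/T$ of $(s,0)$.

The function $G_\alpha$ is strictly convex and even in $h_2$, so its minimizer has $h_2=0$. On that line, the maximum in (3) is $\psi_b(h_1-a)$ and the minimum is $\psi(h_1-a)$. The output is therefore $(s',0)$ for every $T$. Both at the test point $e_1$ and in norm, its error is at least $|s'-s|-b/T$, while the optimum is at most $b/T$. Let $T\to\infty$. ∎

Thus all the ideal hypotheses can agree to arbitrary precision while GDM stays at a fixed distance from them. The cause is the maximum in (3), which is also the term that CMM identify as hard to evaluate. Removing it yields an algorithm with the optimal ratio for these losses.

### 5.3 Ellipsoidal surrogate sets

For their semi-definite program, CMM drop the norm constraint from $H''$ and restrict $f$ to the span of the source points. The resulting set is an ellipsoid. Labeling with its center is 1-competitive, by Lemma 2. Within the family (3), their choice of $\alpha$ is the unique best one.

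**Theorem 14.** *Let $\psi$ be quadratic and let $H''$ range over finite-dimensional ellipsoids. Both pointwise and in $\|\cdot\|_K$, the ratio of $\mathrm{GDM}_\alpha$ is exactly $1+\kappa_\alpha$, where $\kappa_\alpha=\sqrt{\alpha^2+(1-\alpha)^2}$. Its minimum, $1+1/\sqrt2$, is attained only at $\alpha=1/2$.*

*Proof.* Let $c$ be the center of $H''$. Use principal coordinates for the possibly flat ellipsoid $Z=EH''$, with origin $Ec$, and let $\|\cdot\|_Z$ be its gauge. In (15), write $z=Eh$, $\pi=\pi(z)$ and $\zeta=\alpha\bar z+(1-\alpha)\pi$ with $\bar z\in F(z)$.

The set $Z$ is invariant under sign changes of the coordinates. If $z_i\ne0$, then every farthest point $z'$ has $z_iz'_i\le0$, while $z_i\pi_i\ge0$. If $z_i=0$, then $\pi_i=0$ by the uniqueness of the nearest point. Hence $\bar z_i\pi_i\le0$ for every $i$, and
$$
\|\zeta\|_Z^2\le\alpha^2\|\bar z\|_Z^2+(1-\alpha)^2\|\pi\|_Z^2\le\kappa_\alpha^2.
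$$
The output is thus $h_f$ for some $f\in c+\kappa_\alpha(H''-c)$. By the symmetry of $H''$, its error is at most $(1+\kappa_\alpha)\,\mathrm{diam}_\nu/2$. With (2), this proves the upper bound.

For the lower bound, let $Z_0=\{z\in\mathbb R^2:z_1^2/a^2+z_2^2\le1\}$ with $a>2$, and let $z=(0,1)\in Z_0$. A farthest point from $z$ is $\bar z=(a\sqrt{1-t^2},-t)$, where $t=1/(a^2-1)$. The point $\zeta=\alpha\bar z+(1-\alpha)z$ satisfies
$$
\|\zeta\|_{Z_0}^2=\alpha^2(1-t^2)+(1-\alpha-\alpha t)^2\longrightarrow\kappa_\alpha^2\qquad(a\to\infty).
$$
Choose a unit vector $x$ with $\langle x,\zeta\rangle=\|\zeta\|_{Z_0}\max_{z'\in Z_0}\langle x,z'\rangle$. Choose two target points so that $E$ is symmetric, with eigenvalue $1$ on $x$ and $\epsilon>0$ on $x^\perp$. Let $\lambda=1$, $z^0=E^2(\zeta-z)-z$ and $H''=E^{-1}(z^0+Z_0)$.

Then $h=E^{-1}(z^0+z)$ satisfies (15) with the label vector $z^0+\zeta$, so it is the output. Its differences from the ideal hypotheses are
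$$
(I+E^2)^{-1}E(\zeta-z'),\qquad z'\in Z_0.
$$
The ratio at $x$ is exactly $1+\|\zeta\|_{Z_0}$, and the ratio in norm tends to the same value as $\epsilon\to0$. ∎

## 6. Conclusion

We determined the optimal competitive ratio for adaptation with a surrogate set, and the ratio of GDM, for all convex regression losses. The optimum is always attained by labeling the target sample with one function learned from the labeled data alone. For one source sample, whenever the ratio is below 2, that function comes from regularized regression with a parameter that balances the two slacks.

These are worst-case results in which the radii are given, and we have not compared the algorithms experimentally. The lower bounds use linear kernels. The optimal ratio for a prescribed kernel, such as a Gaussian kernel in fixed dimension, remains open.

## References

- D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.
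- A. Beck and Y. C. Eldar. Regularization in regression with bounded noise: a Chebyshev center approach. *SIAM J. Matrix Anal. Appl.* 29, 2007.
- A. Belloni and R. M. Freund. On the symmetry function of a convex set. *Math. Program.* 111, 2008.
- S. Ben-David, J. Blitzer, K. Crammer and F. Pereira. Analysis of representations for domain adaptation. *NIPS*, 2006.
- A. Beurling and L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Math.* 96, 1956.
- C. Cortes and M. Mohri. Domain adaptation and sample bias correction theory and algorithm for regression. *Theoret. Comput. Sci.* 519, 2014.
- C. Cortes, M. Mohri and A. Muñoz Medina. Adaptation algorithm and theory based on generalized discrepancy. arXiv:1405.1503, 2014.
- L. Forzani and D. Maldonado. On geometric characterizations for Monge–Ampère doubling measures. *J. Math. Anal. Appl.* 275, 2002.
- S. Foucart and C. Liao. Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter? arXiv:2111.02601, 2021.
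- A. Lahr, J. Köhler, A. Scampicchio and M. N. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. arXiv:2505.22235, 2025.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.
- Sharp Dikin ellipsoid bounds at the analytic center of convex quadratic inequalities. arXiv:2612.34341, 2026.
- G. Sonnevend. Applications of the notion of analytic center in approximation (estimation) problems. *J. Comput. Appl. Math.* 28, 1989.
- G. Sonnevend and J. Stoer. Global ellipsoidal approximations and homotopy methods for solving convex analytic programs. *Appl. Math. Optim.* 21, 1990.
- J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

## Appendix A. $L_p$ losses

*Proof of Proposition 11.* Inequality (14) is immediate at $u=0$, and by homogeneity every other case reduces to $u=1$. There, the quotient of the two increments is continuous for $t\ne0$ and tends to one as $t\to0$ and as $|t|\to\infty$. It is therefore bounded, and $\rho_p<2$ by Theorem 10.

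Let $D(t)=|1+t|^p-1-pt$ and $Q(t)=D(-\tau t)/D(t)$. By homogeneity again, $\tau\le\tau^*$ if and only if
$$
\sup_{t\ne0}Q(t)\le1-\tau-\tau^2. \tag{16}
$$

*The case $p=4$.* Let $\tau\le1/2$ and $\theta=1-\tau-\tau^2$. Condition (16) says that
$$
(\theta-\tau^4)t^2+4(\theta+\tau^3)t+6(\theta-\tau^2)\ge0\quad\text{for all }t.
$$
The leading coefficient is positive, and the discriminant is $-8(1+\tau)^2(4\tau^4-\tau^3+3\tau^2-4\tau+1)$. The quartic factor is convex, positive at $0$ and negative at $1/2$. So $\tau^*$ is its unique root in $(0,1/2)$.

For the asymptotics, we use $D''(t)=p(p-1)|1+t|^{p-2}$. For $s\ge0$, this gives $D(-s)\le D(s)$ if $p\ge2$, and the reverse inequality if $p\le2$. By convexity, $Q(t)\le\tau$ for $t>0$ in the first case and for $t<0$ in the second.

*The limit $p\to\infty$.* Taking $t=-2$ in (16) gives $(1+2\tau^*)^p\le1+4p$, so $2\tau^*\le(1+o(1))(\log p)/p$.

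Conversely, fix $\epsilon\in(0,1)$ and let $2\tau=(1-\epsilon)(\log p)/p$. We bound $Q(-u)$ for $u>0$.

- If $u\le1/p$, then $Q(-u)\le e^2\tau^2$, since $D''$ varies by a factor of at most $e^2$ on $[-1/p,1/p]$.
- If $1/p\le u\le2+\epsilon$, convexity gives $D(-u)\ge puD(-1/p)\ge pu/4$ and $D(\tau u)\le ue^{(2+\epsilon)\tau p}\le up^{1-\epsilon/2}$.
- If $u\ge2+\epsilon$, then $Q(-u)\le\big(\frac{1+\tau u}{u-1}\big)^p\le\big(\frac{1+(2+\epsilon)\tau}{1+\epsilon}\big)^p$.

Thus $\sup Q\to0$, and (16) holds for large $p$.

*The limit $p\to1$.* Put $\delta=p-1$ and $2\tau=b\,\delta\log(1/\delta)$, with $b>0$ fixed. For a fixed $M>1$ and $t=M/\tau$,
$$
D(-\tau t)\to2(M-1),\qquad D(t)\le(1+t)\big((1+t)^\delta-1\big)\to2M/b.
$$
If $b>1$, a large $M$ shows that (16) fails for small $\delta$.

Now let $b<1$. The function $D(-s)/s^2$ increases on $(0,1]$, so $D(-s)\le\delta s^2$ there. Also $D(t)\ge\frac\delta4\min\{t,t^2\}$ for $t>0$. Hence $Q(t)\le4\tau$ for $0<t\le1/\tau$. For $t>1/\tau$, we have $D(-\tau t)\le(1+p)(\tau t)^p$ and $D(t)\ge t^p-pt$. For small $\delta$, this gives
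$$
Q(t)\le\frac{(1+p)\tau}{\tau^{-\delta}-p}\longrightarrow b<1.
$$
So (16) holds for small $\delta$.

In both limits, $2-\rho_p=2\tau^*/(1+\tau^*)\sim(\log\bar p)/\bar p$. ∎

## Appendix B. The ratio of GDM in norm

**Proposition 15.** *For quadratic source and target losses, the supremum of $\mathrm{err}_\nu(h_{\mathrm{GDM}})/\mathrm{opt}_\nu$ with $\nu=\|\cdot\|_K$ is 2.*

*Proof.* The upper bound follows from Theorem 12 and (2). For the lower bound, take
$$
H''=\{f\in\mathbb R^2:\ |f|\le1,\ (f_1-1)^2+f_2^2/\epsilon^2\le1\},
$$
and choose target points so that $\mathcal L_{\widehat P}(h,f)=(h_1-f_1)^2+M(h_2-f_2)^2$. The ideal hypotheses lie in $[0,1]\times[-\epsilon,\epsilon]$ and include $0$. So $\mathrm{opt}_\nu\le\frac12+\epsilon$.

By symmetry and Theorem 12, the output is $h=(h_1,0)$ with $0\le h_1\le1$. It lies in $H''$, and so is its own nearest point. Condition (15) then gives $h_1=\bar f_1/(1+2\lambda)$, where $\bar f$ is a convex combination of maximizers of $\mathcal L_{\widehat P}(h,\cdot)$ over $H''$.

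As $M\to\infty$, these maximizers accumulate only at maximizers of $|f_2|$. The latter have $f_1\ge\sqrt{1-\epsilon^2}$, because up to that value the norm constraint is inactive and the ellipse widens. Since $\mathrm{err}_\nu(h)\ge h_1$, letting $M\to\infty$ and then $\epsilon,\lambda\to0$ proves the claim. ∎
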